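# A Fixed Grid of Inverse Demands: Polynomial-Time Estimation of Choice Probabilities in Logit Models with a Few Bounded Random Coefficients and Many Homogeneous Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed grid estimators of a distribution of random coefficients lose their convexity when the model also has homogeneous parameters. We study the logit model with $J$ goods, $d$ homogeneous parameters, and a fixed number of bounded random coefficients on bounded characteristics. The distribution of the random coefficients is otherwise unrestricted. We place the fixed grid on inverse demand functions, and show that $N^{o(1)}$ grid elements approximate every inverse demand within $1/N$, whatever $J$ is. One pass through $N$ individual choices then estimates the choice probabilities in polynomial time, from any starting value. With bounded utilities, the Kullback–Leibler risk is $(d+N^{o(1)})/N$ up to a logarithmic factor, without any identification condition. The fitted demand need not be a random coefficients logit. Under the randomized exponential time hypothesis this is unavoidable: with two or more random coefficients, no polynomial-time estimator returns structural parameters that fit at a polynomial rate in every design. Under a single index rank condition and moment bounds, we find such parameters in polynomial time.

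Keywords: Random coefficients, mixed logit, inverse demand, global convergence, computational complexity

## 1 Introduction

Empirical demand models usually give random coefficients to a few variables, such as price, and common coefficients to many others, such as product indicators and demographic interactions. The leading example is

$$P_j(x,z;\gamma,F)=\int\frac{\exp(x_j'\beta+z_j'\gamma)}{\sum_{h=1}^J\exp(x_h'\beta+z_h'\gamma)}\,dF(\beta),\qquad j=1,\dots,J. \tag{1}$$

Here $\beta\in\mathbb R^K$ has an unknown distribution $F$, and $\gamma\in\mathbb R^d$ is homogeneous. The researcher observes $N$ individual choices.

Fox, Kim, Ryan and Bajari (2011) and Fox, Kim and Yang (2016, henceforth FKY) estimate $F$ by putting weights on a fixed grid of values of $\beta$. For known $\gamma$ this is a convex problem. FKY also point to a dilemma. Making every coefficient random brings a curse of dimensionality, so they recommend keeping most coefficients homogeneous. But the search over $\gamma$ need not be convex (their Section 5.1 and Remark 7), and the guarantee of finding a global optimum is lost.

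This paper determines how much of that guarantee can be restored. Throughout, $K$ is fixed and $\beta$ and $x_j$ are bounded, while $J$ and $d$ are arbitrary. There are three findings.

First, choice probabilities can be estimated in polynomial time at a nearly parametric rate. If the homogeneous part of utility is bounded by $L$, and the norms of $z_j$ and $\gamma$ by $M$, our estimator has Kullback–Leibler risk at most

$$C\,L\;\frac{d+\exp\{C(\log N)^{K/(K+1)}\}}{N}\,\log(NM). \tag{2}$$

The exponential term grows more slowly than every power of $N$, and $J$ does not appear. The running time is polynomial in $N,J,d$ and $M$. No rank condition or good starting value is needed.

Second, the same is not true of the structural parameters. Our fitted demand maximizes the utility of a representative consumer, but it need not have the form (1). Assume the randomized exponential time hypothesis and $K\ge2$. Then no polynomial-time procedure can return, in every design, a value of $\gamma$ at which (1) fits at a polynomial rate. In particular, the FKY estimator with homogeneous parameters cannot be computed in polynomial time.

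Third, the obstacle disappears under the rank condition familiar from single index models, together with moment bounds. A search over one scalar then turns our estimate into a pair $(\tilde\gamma,\tilde F)$ that fits at nearly the rate (2).

The main step is to move the fixed grid from consumer types to inverse demands. We construct $N^{o(1)}$ monotone inverse demands whose convex hull contains, within $1/N$, the inverse demand of every $F$. The grid weights and $\gamma$ then enter a single equation linearly. This yields moment conditions with no spurious solutions.

The closest statistical result is by Li, Zhang and Bing (2026). They obtain the rate $(\log N)^{K+1}/N$ and a globally convergent algorithm for the bounded binary logit in which all $K$ coefficients are random. Treating $\gamma$ as random raises their exponent to $K+d+1$.

The idea of using monotonicity to fit an index and an unknown link together is due to Kalai and Sastry (2009) and Kakade et al. (2011), who treat scalar outcomes and obtain slower rates. Agarwal et al. (2014) extend it to many outcomes. They assume that the inverse link lies in the span of a known finite basis and analyze noiseless data. Our Lemma 1 uses their idea. What we add is a small basis for the whole nonparametric class (1), and a fast rate with noisy data and constants free of $J$. Our recursion is the online Newton step of Hazan, Agarwal and Kale (2007).

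Demand inversion goes back to Berry (1994), and its representative consumer form appears in Hofbauer and Sandholm (2002). Compiani (2022), Salanié and Wolak (2022), Fosgerau, Monardo and de Palma (2024) and Monardo (2026) estimate inverse demands that are linear in parameters. Monardo's sieve also has a size free of $J$. These methods use observed market shares, which individual choices do not supply. Our expansion in infinitely many variables follows Cohen, DeVore and Schwab (2011), and a similar count of terms appears in Bachmayr et al. (2024). That leaving a model class can remove a computational barrier was shown for Boolean formulas by Pitt and Valiant (1988).

Section 2 states the model, and Section 3 defines the grid and the estimator. Section 4 bounds the risk and the running time. Section 5 treats the structural parameters. Proofs are in the appendices.

## 2 The Model and Its Inverse Demand

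Let $y\in\{0,1\}^J$ indicate the chosen good, and let $z$ be the $J\times d$ matrix with rows $z_j'$. Let $\mathcal F$ be the set of all distributions on $\mathcal B=[-1,1]^K$. Write $P_0=P(x,z;\gamma_0,F_0)$ and $U_\gamma=\max_j|z_j'\gamma|$.

We use $E$ for expectation over a new observation, holding estimates fixed, and $\mathbb E$ for expectation over the sample. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** The constants $B\ge1$, $M\ge1$ and $L\in[1,M^2]$ are known, and $N\ge2$.

1. The observations $(y_i,x_i,z_i)$ are i.i.d., and $E[y\mid x,z]=P_0$ for some $F_0\in\mathcal F$ and $\gamma_0\in\Gamma$.
2. $\|x_j\|_1\le B$ and $\|z_j\|\le M$ for every $j$. The set $\Gamma$ is a known closed box or Euclidean ball contained in $\{\|\gamma\|\le M\}$.
3. $E\big[U_\gamma^2\,1\{U_\gamma>L\}\big]\le1/N$ for every $\gamma\in\Gamma$.

Part 3 always holds with $L=M^2$. It holds with a constant $L$ if utilities are bounded, and with $L$ of order $\sqrt{\log(NJ)}$ if they are uniformly sub-Gaussian. The explanatory variables may be discrete or collinear.

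From now on, $C,C_0,C_1,\dots$ denote positive constants that depend only on $K$ and $B$. Running times refer to rational inputs and are also polynomial in their length.

Let $S$ be the set of strictly positive probability vectors in $\mathbb R^J$. For $p,q\in S$, let $\mathrm{KL}(p\|q)=\sum_jp_j\log(p_j/q_j)$. By Pinsker's inequality,

$$D(p,q):=(p-q)'(\log p-\log q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)\ge\|p-q\|_1^2. \tag{3}$$

For mean utilities $v\in\mathbb R^J$, define

$$g_j(x,\beta,v)=\frac{e^{x_j'\beta+v_j}}{\sum_he^{x_h'\beta+v_h}},\qquad \sigma_F(x,v)=\int g(x,\beta,v)\,dF(\beta).$$

The *inverse demand* $\delta_F(x,p)$ is the unique $v$ with $\sigma_F(x,v)=p$ and $p'(v-\log p)=0$. We write $\delta_F=\log p+\psi_F$, and often suppress $x$. The model says that $\delta_{F_0}(P_0)-z\gamma_0$ is a multiple of the vector of ones, $\mathbf 1$.

## 3 Estimator

### 3.1 A Grid of Inverse Demands

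Let $\Delta_R$ be the unit simplex in $\mathbb R^R$.

**Theorem 1.** *For each $\epsilon\in(0,1/2]$ there are*

$$R\le\exp\{C_0(\log(1/\epsilon))^{K/(K+1)}\}$$

*maps $\delta^r(x,p)=\log p+\psi^r(x,p)$ with the following properties. They hold for every $J$, every $x$ with $\max_j\|x_j\|_1\le B$, and all $p,q\in S$.*

*(i) $\|\psi^r(p)\|_\infty\le C$ and $\|\psi^r(p)-\psi^r(q)\|_\infty\le C\|p-q\|_1$.*

*(ii) $\delta^r$ is the gradient along $S$ of a function $\Omega^r$, and*

$$\tfrac12D(p,q)\le(p-q)'\big(\delta^r(p)-\delta^r(q)\big)\le C\,D(p,q). \tag{4}$$

*(iii) For each $F\in\mathcal F$ there is $\theta\in\Delta_R$, not depending on $(J,x,p)$, with $\|\delta_F(p)-\sum_r\theta^r\delta^r(p)\|_\infty\le\epsilon$.*

*(iv) The maps $\psi^r$ can be listed, and evaluated within any $\eta\in(0,1)$, in time polynomial in $J$, $1/\epsilon$ and $1/\eta$.*

*The bounds in (i) and (4) also hold for $\psi_F$ and $\delta_F$, for every $F\in\mathcal F$.*

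Appendix A gives the proof. Inverse demand is analytic in the local moments of $F$, on a domain that does not shrink with $J$. Higher moments have geometrically smaller effects, so few products of moments matter at accuracy $\epsilon$. Each such product contributes a pair of grid elements.

### 3.2 Estimating the Weights and the Homogeneous Parameters

Take the grid with $\epsilon=1/N$. Let $\delta_\theta$, $\psi_\theta$ and $\Omega_\theta$ be the $\theta$-weighted averages of the grid elements. For $\alpha=(\gamma,\theta)$ in $\mathcal A=\Gamma\times\Delta_R$, define the demand

$$P_\alpha(x,z)=\arg\max_{p\in S}\{p'z\gamma-\Omega_\theta(x,p)\}.$$

By (4), $\Omega_\theta$ is strictly convex. It equals $\sum_jp_j\log p_j$ plus a Lipschitz function, so the maximizer exists in $S$. It is characterized by

$$\log P_\alpha+\psi_\theta(P_\alpha)=z\gamma+c\mathbf 1\quad\text{for some scalar }c. \tag{5}$$

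Let $\Psi(p)$ be the $J\times R$ matrix with columns $\psi^r(p)$. We interact the residual with $z$ and with the grid elements, evaluated at the fitted probabilities:

$$m(\alpha;y,x,z)=\begin{pmatrix}z'(P_\alpha-y)\\-\Psi(P_\alpha)'(P_\alpha-y)\end{pmatrix}.$$

Start from any $\alpha_1\in\mathcal A$ and $A_0=M^{-2}I$. For $i=1,\dots,N$, set $m_i=m(\alpha_i;y_i,x_i,z_i)$, $A_i=A_{i-1}+m_im_i'$, and

$$\alpha_{i+1}=\arg\min_{\alpha\in\mathcal A}\Big\{\lambda\,m_i'\alpha+\tfrac12(\alpha-\alpha_i)'A_i(\alpha-\alpha_i)\Big\}. \tag{6}$$

Here $\lambda=C_1L$, with $C_1\ge1$ from Lemma 1 below. Each step minimizes a convex quadratic over a convex set. The estimator is $\hat\alpha=(\hat\gamma,\hat\theta)=N^{-1}\sum_{i=1}^N\alpha_i$.

## 4 Estimation Error Bounds and Running Time

Let $\theta^*$ be the weights that Theorem 1(iii) assigns to $F_0$. Put $\alpha^*=(\gamma_0,\theta^*)$ and $Q(\alpha)=E\,D(P_\alpha,P_0)$.

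**Lemma 1.** *Under Assumption 1, for every $\alpha\in\mathcal A$ the variable $\xi=m(\alpha;y,x,z)'(\alpha-\alpha^*)$ satisfies*

$$E\,\xi\ge Q(\alpha)-2/N,\qquad E\,\xi^2\le C_1L\,Q(\alpha)+C/N.$$

The first inequality takes the place of convexity. At any parameter value that fits poorly, moving against the expected moment vector brings us closer to $\alpha^*$. In particular, every zero of the population moments has $Q(\alpha)\le2/N$. The second inequality gives the fast rate.

Define

$$r_N=L\,\frac{d+\exp\{C_0(\log N)^{K/(K+1)}\}}{N}\,\log(NM).$$

**Theorem 2.** *Under Assumption 1, for every starting value,*

$$\mathbb E\,E\,\mathrm{KL}(P_0\|P_{\hat\alpha})\le C\,r_N.$$

*A finite precision version of (6) satisfies the same bound and runs in time $C(NJdM)^c$, where $c$ is an absolute constant.*

Appendix B proves both results.

*Remark 1.* The term $d/N$ cannot be improved. Take $J=2$, $x=0$, $\Gamma=[-1,1]^d$, and let $z$ indicate one of $d$ equally likely groups. The model is then $d$ separate Bernoulli problems, with minimax risk of order $\min(1,d/N)$. So for bounded $L$ and $N^a\le d\le N$, with any fixed $a>0$, Theorem 2 is optimal up to the factor $\log(NM)$.

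*Remark 2.* The number of random coefficients affects neither the exponent of $N$ in the rate nor the degree of the running time. It does affect the constants, which grow very quickly with $K$ and $B$. We make no claim that this particular grid is the best one for applied work.

## 5 The Structural Parameters

### 5.1 Recovery Under a Rank Condition

For $p\in S$ let $\mathrm{Var}_p(v)=\sum_jp_j(v_j-p'v)^2$. For a random vector $v(x,z)$ let $\|v\|_{P_0}^2=E\,\mathrm{Var}_{P_0}(v)$.

**Assumption 2.** For some $\chi\ge1$:

1. $\|(z-E[z\mid x,z\gamma_0])\,b\|_{P_0}^2\ge\|b\|^2/\chi$ for all $b$ orthogonal to $\gamma_0$.
2. $E\|P_0-E[P_0\mid x]\|_1^2\ge1/\chi$.
3. $E\exp(4U_{\gamma_0})\le\chi$, and $E\max_j(z_j'b)^2\le\chi\|b\|^2$ for all $b$.

Part 1 is the multinomial form of the rank condition for single index models (Ichimura 1993). As in those models, it excludes intercepts from $z$. Part 2 says that $z$ matters for demand. For a fixed design with $\gamma_0\ne0$, the assumption holds for some $\chi$ if the differences $(z_j-z_1)_{j\ge2}$ have a joint density given $x$ and $z_1$.

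Suppose a second, independent sample of size $N$ is available. For each multiple $t$ of $1/(NM)$ in $[0,C_2+1]$, let $\gamma_t$ be the projection of $t\hat\gamma$ on $\Gamma$. The constant $C_2$ is specified in the proof.

For each $t$, maximize the second sample's log likelihood over distributions on a regular grid in $\mathcal B$ of mesh $1/N$, to within an additive error of one. This is the concave problem studied by FKY. Let $(\tilde\gamma,\tilde F)$ be the best pair found. We measure its fit by the squared Hellinger distance $h^2(P)=1-E\sum_j\sqrt{P_jP_{0j}}$.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(i) There is a nonrandom subspace $\mathcal V\subset\mathbb R^d$ of dimension at most $R$ such that*

$$\mathbb E\min_{b\in\mathcal V}\|z(\hat\gamma-\gamma_0-b)\|_{P_0}^2\le CL\,r_N.$$

*(ii) The pair $(\tilde\gamma,\tilde F)$ is computed in time polynomial in $N,J,d,M$, with a degree depending on $K$. If Assumption 2 also holds, then*

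$$\mathbb E\,h^2\big(P(\cdot\,;\tilde\gamma,\tilde F)\big)\le C\chi^5L\,r_N.$$

The proof is in Appendix B.3. By part (i), in any design the error in $\hat\gamma$ is essentially confined to $N^{o(1)}$ directions. Under Assumption 2, only the scale of $\gamma_0$ remains to be found.

### 5.2 Hardness in General Designs

The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. It is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

**Theorem 4.** *Fix $K\ge2$ and $B\ge1$, and assume the randomized exponential time hypothesis. Consider the models satisfying Assumption 1 with $\Gamma=[-1,1]^d$ and $\|z_j\|_1\le3$, so that $L=3$. There are no constants $a,c>0$ and randomized algorithm, running in time polynomial in $N,J,d$, whose output $\tilde\gamma\in\Gamma$ satisfies*

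$$\mathbb E\,\inf_{F\in\mathcal F}E\|P(x,z;\tilde\gamma,F)-P_0\|_1^2\le c\,(Jd)^cN^{-a} \tag{7}$$

*for all $N$ and all such models.*

Condition (7) does not ask that $\tilde\gamma$ be close to $\gamma_0$. Any value that fits the data would do, so the theorem is not a statement about identification. Theorem 2 applies to the same models with $M=\max(3,\sqrt d)$.

**Corollary 1.** *In the setting of Theorem 4, consider the FKY least squares or average log likelihood criterion, profiled over a grid in $\mathcal B$ of mesh at most $1/N$. For every $a>0$, no polynomial-time algorithm always finds a $\gamma\in\Gamma$ whose criterion is within $N^{-a}$ of the global optimum.*

Appendix C proves both results.

## 6 Conclusion

In the logit model with a fixed number of bounded random coefficients, homogeneous parameters do not prevent fast and globally convergent estimation of demand. It suffices to fix a grid of inverse demands. Homogeneous parameters can prevent fast estimation of the structural parameters, under a standard complexity hypothesis, and a single index rank condition removes that obstacle.

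We have not settled whether structural estimation is hard for $K=1$. Unbounded random coefficients, endogenous prices and dynamic programming models are also outside our results.

## A Proof of Theorem 1

Let $\kappa=e^{-4B}$ and $\rho=1/(4B)$. For $w\in\mathbb C^J$ let $\operatorname{osc}(w)=\max_{j,h}|w_j-w_h|$. Define

$$H_j(w,p,\beta)=\frac{e^{w_j+x_j'\beta}}{\sum_hp_he^{w_h+x_h'\beta}}.$$

Then $p'H=1$, and $g_j(x,\beta,\log p+w)=p_jH_j$ for $p\in S$.

### A.1 The Inverse Demand of One Distribution

**Lemma 2.** *For $F\in\mathcal F$, the map $\delta_F$ is well defined and continuous on $S$. The vector $w=\psi_F(p)$ satisfies $\|w\|_\infty\le2B$, and $\kappa\le H_j(w,p,\beta)\le1/\kappa$ on $\mathcal B$. Moreover,*

$$(p-q)'(\delta_F(p)-\delta_F(q))\ge D(p,q).$$

*Proof.* Consider $v\mapsto\int\log\sum_je^{x_j'\beta+v_j}dF-p'v$. Modulo multiples of $\mathbf 1$, it is coercive and has a positive definite Hessian. This gives existence, uniqueness and continuity.

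We have $\int H_j\,dF=1$, and $H_j$ varies over $\mathcal B$ by a factor of at most $e^{4B}$. This bounds $H_j$. Integrating $H_j\ge e^{w_j-w_h-2B}H_h$ gives $\operatorname{osc}(w)\le2B$. Since $p'w=0$, the bound on $w$ follows.

Finally, with $v=\delta_F(p)$ and $\tilde v=\delta_F(q)$,

$$(p-q)'(v-\tilde v)=\int D\big(g(x,\beta,v),g(x,\beta,\tilde v)\big)\,dF\ge D(p,q),$$

because $D$ is jointly convex. ∎

### A.2 Analytic Dependence on the Distribution

Fix points $\beta^1,\dots,\beta^G\in\mathcal B$ and weights $\pi\in\Delta_G$, and call the resulting distribution $F_\pi$. Let $\mathcal I$ be the set of pairs $i=(k,a)$ with $1\le k\le G$ and $a\in\{0,1,\dots\}^K$. For a complex sequence $u\in\ell_1(\mathcal I)$, define a linear functional on functions of $\beta$ by

$$\Lambda_uf=\sum_k\pi_kf(\beta^k)+\sum_{(k,a)}u_{k,a}\,\frac{\rho^{|a|}}{a!}\,\partial^af(\beta^k).$$

Put $\Phi(w,p,u)=w-\Lambda_uH(w,p,\cdot)+(1-p'w)\mathbf 1$.

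**Lemma 3.** *There is $\tau\in(0,1/4)$, depending only on $B$, such that for $p\in S$ and $\|u\|_1<3\tau$ the map $\Phi(\cdot,p,u)$ has a fixed point $W(p,u)$ with these properties.*

*(a) $W$ is holomorphic in $u$, smooth in $p$, and real for real $u$. Also $W(p,0)=\psi_{F_\pi}(p)$ and $\|W(p,u)-W(p,0)\|_\infty\le1/4$.*

*(b) $\|W(p,u)-W(q,u)\|_\infty\le\|p-q\|_1/\tau$ for $p,q\in S$.*

*(c) With $\mu=\Lambda_u1$, we have $p'W=1-\mu$ and $\Lambda_ug(x,\cdot,\log p+W)=\mu p$.*

*(d) The Jacobian of $W$ in $p$ is symmetric on $\{b:\mathbf 1'b=0\}$.*

*Proof.* Fix $p^*\in S$ and let $w^*=\psi_{F_\pi}(p^*)$. Consider complex arguments with

$$\|w-w^*\|_\infty\le1/4,\qquad\|p-p^*\|_1\le\kappa/10,\qquad\|\beta-\beta^k\|_\infty\le\rho.$$

Let $H^*=H(w^*,p^*,\beta^k)$ and $\zeta_j=w_j-w_j^*+x_j'(\beta-\beta^k)$. Then $|\zeta_j|\le1/2$ and

$$H_j=\frac{H_j^*e^{\zeta_j}}{\sum_hp_hH_h^*e^{\zeta_h}}.$$

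Since $\sum_hp_h^*H_h^*=1$ and $H_h^*\le1/\kappa$, the denominator has real part at least $e^{-1/2}\cos(1/2)-e^{1/2}/10>0.36$. Hence $|H_j|\le5/\kappa$. By Cauchy's inequality, each scaled Taylor coefficient in $\Lambda_uH$ obeys the same bound.

So $\Phi$ is holomorphic and bounded in $\|\cdot\|_\infty$ on the ball of radius $\kappa/10$ around $(w^*,p^*,0)$, for the norm $\max(\|w\|_\infty,\|p\|_1,\|u\|_1)$. Cauchy's inequality on complex lines bounds its first two derivatives on the ball of half that radius. All these bounds depend only on $B$.

At the center, $\Phi=w^*$ and $\partial_w\Phi=T-\mathbf 1p^{*\prime}$, where $T_{jh}=p_h^*\int H_jH_h\,dF_\pi$. The matrix $T$ is stochastic, $p^{*\prime}T=p^{*\prime}$, and $T_{jh}\ge\kappa p_h^*$. Thus $T$ is $\kappa\mathbf 1p^{*\prime}$ plus $1-\kappa$ times a stochastic matrix. It follows that $T-\mathbf 1p^{*\prime}$ has operator norm at most $1-\kappa$ for

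$$\|w\|_*=\operatorname{osc}(w)+|p^{*\prime}w|,\qquad\|w\|_\infty\le\|w\|_*\le3\|w\|_\infty.$$

Using the second derivative bound, choose $\tau_1<\kappa/20$ so that $\|\partial_w\Phi\|_*\le1-\kappa/2$ whenever $\|w-w^*\|_*$, $\|p-p^*\|_1$ and $\|u\|_1$ are at most $\tau_1$. Using the first derivative bound, choose $\tau<\tau_1/3$ so that $\|\Phi(w^*,p,u)-w^*\|_*\le\kappa\tau_1/20$ whenever $\|p-p^*\|_1$ and $\|u\|_1$ are less than $3\tau$.

For such $(p,u)$, the map $\Phi$ is a contraction of the ball $\|w-w^*\|_*\le\tau_1$. Its fixed point lies within $\tau_1/10$ of $w^*$. As the uniform limit of the iterates from $w^*$, it is holomorphic in $(p,u)$ and real for real arguments. Define $W(p^*,u)$ to be this fixed point at $p=p^*$.

If $p\in S$ is close to $p^*$, continuity of $\psi_{F_\pi}$ puts $W(p,u)$ in the ball around $w^*$. By uniqueness, $W(p,u)$ agrees with the holomorphic fixed point constructed around $p^*$. This proves (a). Cauchy's inequality bounds the derivative in $p$ at $p^*$ by $1/\tau$, and integrating along segments gives (b).

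The fixed point equation is $\Lambda_uH=(1-p'W)\mathbf 1$. Multiplying by $p'$ gives $\mu=1-p'W$, and (c) follows.

For (d), let $v=\log p+W$ and differentiate (c) in a direction $b$ with $\mathbf 1'b=0$. This gives $\Sigma\,\partial_bv=\mu b$, where $\Sigma=\Lambda_u\partial_vg$ is symmetric. For a second such direction $c$,

$$\mu\,c'\partial_bv=(\partial_cv)'\,\Sigma\,\partial_bv,$$

which is symmetric in $b$ and $c$. Since $|\mu-1|<1$ and $\log p$ has a symmetric Jacobian, (d) follows. ∎

### A.3 Construction of the Grid

**Local moments.** Give $i=(k,a)$ the weight $\omega_i=1+|a|$. Choose $h\le1/4$ so small that

$$2h+2\{(1-2h)^{-K}-1\}\le\tau^2/(4e).$$

Partition $\mathcal B$ into $G$ cubes $\mathcal B_k$ with centers $\beta^k$ and half-side at most $h\rho$. Let $\Pi$ be a finite $h$-net of $\Delta_G$ in $\ell_1$. Both $G$ and $|\Pi|$ depend only on $K$ and $B$.

Given $F$, choose $\pi\in\Pi$ with $\sum_k|F(\mathcal B_k)-\pi_k|\le h$. Set

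$$u_{k,0}=F(\mathcal B_k)-\pi_k,\qquad u_{k,a}=\int_{\mathcal B_k}\Big(\frac{\beta-\beta^k}{\rho}\Big)^adF(\beta)\quad(a\ne0).$$

Since $|u_{k,a}|\le F(\mathcal B_k)h^{|a|}$ for $a\neq0$,

$$\sum_i2^{\omega_i}|u_i|\le\tau^2/(4e). \tag{8}$$

The Taylor series of $H(W,p,\cdot)$ at $\beta^k$ converges uniformly on $\mathcal B_k$. Hence $\Lambda_uH=\int H\,dF$, and $\mu=1$. Lemma 3(c) and the uniqueness in Lemma 2 give $W(p,u)=\psi_F(p)$. Together with (3) and Lemmas 2 and 3(b), this proves the last sentence of Theorem 1.

**Expansion.** Let $\nu\ne0$ be a finitely supported multi-index on $\mathcal I$. Write $|\nu|=\sum_i\nu_i$, $\omega(\nu)=\sum_i\nu_i\omega_i$, and $t_i=\tau\nu_i/|\nu|$, so that $\|t\|_1=\tau$. With $\zeta_i$ independent and uniform on the unit circle, define

$$\phi_{\pi,\nu}(p)=E_\zeta\big[W\big(p,(t_i\zeta_i)_i\big)\,\zeta^{-\nu}\big]. \tag{9}$$

This is $t^\nu$ times the coefficient of $u^\nu$ in the Taylor series of $W(p,\cdot)$, so it is real. By Lemma 3, it is bounded by one, is $(1/\tau)$-Lipschitz, and has a symmetric Jacobian along $S$.

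Put $c_\nu=u^\nu/t^\nu$. From $n^n\le e^nn!$ and $\nu^\nu\ge\nu!$ we get

$$|c_\nu|\le\frac{|\nu|!}{\nu!}\Big(\frac e\tau\Big)^{|\nu|}|u^\nu|.$$

The multinomial theorem and (8) now give

$$\sum_{\nu\ne0}2^{\omega(\nu)}|c_\nu|\le\sum_{n\ge1}(\tau/4)^n\le\tau/2. \tag{10}$$

Apply Taylor's theorem to the finite truncations of $u$ and pass to the limit, using (10) and the continuity of $W$. We obtain

$$\psi_F=\psi_{F_\pi}+\sum_{\nu\ne0}c_\nu\phi_{\pi,\nu}. \tag{11}$$

**The grid.** Let $n_\epsilon=\lceil\log_2(1/\epsilon)\rceil$. The maps $\psi^r$ are

$$\psi_{F_\pi}\pm\tfrac\tau2\,\phi_{\pi,\nu},\qquad\pi\in\Pi,\quad1\le\omega(\nu)\le n_\epsilon.$$

Part (i) follows from the bounds above. The Jacobians are symmetric along the convex set $S$, so the potentials $\Omega^r$ exist. The term $\frac\tau2\phi_{\pi,\nu}$ changes the middle expression in (4) by at most $\frac12\|p-q\|_1^2\le\frac12D(p,q)$. Lemma 2 therefore gives the lower bound in (4). The upper bound follows from (i) and (3).

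For (iii), drop the terms of (11) with $\omega(\nu)>n_\epsilon$. By (10), this costs at most $2^{-n_\epsilon}\le\epsilon$. For each remaining $\nu$, put weight $2|c_\nu|/\tau$ on the grid element with the sign of $c_\nu$. These weights sum to at most one. Divide the remaining weight equally between the two signs of any one $\nu$.

**Size.** For any $s>0$, the number of $\nu$ with $\omega(\nu)\le n_\epsilon$ is at most $e^{sn_\epsilon}\prod_i(1-e^{-s\omega_i})^{-1}$. The logarithm of the product is

$$\sum_{l\ge1}\frac Gl\,\frac{e^{-ls}}{(1-e^{-ls})^K}\le\sum_{l\ge1}\frac{C}{l\,(ls)^K}\le Cs^{-K}.$$

Taking $s=n_\epsilon^{-1/(K+1)}$ gives the bound on $R$.

### A.4 Evaluating the Grid

The admissible multi-indices can be listed recursively.

To compute $\psi_{F_\pi}(p)$, iterate $w\mapsto w-\log\int H\,dF_\pi$ from zero, as in Berry, Levinsohn and Pakes (1995), and normalize so that $p'w=0$. Each row of the Jacobian of this map is an average of the probability vectors $g(x,\beta^k,\log p+w)$. All of these dominate $\kappa\,g(x,\beta^1,\log p+w)$. So the map contracts oscillations by the factor $1-\kappa$.

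Starting from this value, the contraction $\Phi$ computes $W(p,u)$ at a geometric rate.

The average (9) involves $q$ coordinates, where $q$ is the size of the support of $\nu$. All $2^q$ zero-one multi-indices on that support have weight at most $n_\epsilon$. The count above therefore gives $q\le Cn_\epsilon^{K/(K+1)}$.

Replace each $\zeta_i$ by a uniform $n_0$-th root of unity, with $n_0=n_\epsilon+\lceil\log_2(1/\eta)\rceil+2$. The new average is exact for the homogeneous Taylor terms of $W$ of degree below $n_0$. By Lemma 3(a), the term of degree $n\ge1$ is at most $2^{-n}$ when $\|u\|_1\le\tau$. The error is thus at most $\eta/2$. The number of evaluations is

$$n_0^q\le e^{n_0}q!\le Ce^{n_0+n_\epsilon},$$

which is polynomial in $1/\epsilon$ and $1/\eta$ with an absolute degree.

The Taylor coefficients of $H$ needed in $\Phi$ are computed by the same rule in the $K$ variables $\beta$, on circles of radius $\rho/2$. This magnifies errors by at most $2^{n_\epsilon}\le2/\epsilon$. The other steps are contractions and averages of bounded quantities, so inverse polynomial precision suffices throughout. This proves (iv). ∎

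## B Proofs of the Error Bounds

### B.1 Proof of Lemma 1

Write $p=P_\alpha$, $\ell=\log p-\log P_0$ and $V=1+U_\gamma+U_{\gamma_0}$. By (5) and Theorem 1, $\operatorname{osc}(\ell)\le CV$. The coordinates of $\ell$ cannot all be positive or all negative. Hence $\|\ell\|_\infty\le CV$ and $D(p,P_0)\le CV$.

We have $\mathrm{KL}(P_0\|p)=\sum_jP_{0j}(e^{\ell_j}-1-\ell_j)$, and $t^2\le(2+|t|)(e^t-1-t)$ for all real $t$. So for $\delta$ equal to $\delta_\theta$ or $\delta_{F_0}$,

$$\mathrm{Var}_{P_0}\big(\delta(p)-\delta(P_0)\big)\le2\sum_jP_{0j}\ell_j^2+C\|p-P_0\|_1^2\le CV\,\mathrm{KL}(P_0\|p). \tag{12}$$

If $V>3L$, then $\max(U_\gamma,U_{\gamma_0})$ exceeds $L$ and is at least $V/3$. Assumption 1.3 therefore gives, for any variable $X$ with $0\le X\le CV$,

$$E[VX]\le3L\,E[X]+C/N. \tag{13}$$

Since $(p-y)'\mathbf 1=0$, equation (5) gives

$$\xi=(p-y)'\big[z\gamma-\psi_\theta(p)+\psi_{\theta^*}(p)-z\gamma_0\big]=(p-y)'\big[\delta_{\theta^*}(p)-\delta_{F_0}(P_0)\big].$$

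By Theorem 1(iii), $\xi$ is within $2/N$ of $(p-y)'\Delta$, where $\Delta=\delta_{F_0}(p)-\delta_{F_0}(P_0)$.

Given $(x,z)$, this last variable has mean $(p-P_0)'\Delta$. By Lemma 2 and (4), the mean lies between $D(p,P_0)$ and $CD(p,P_0)$. This proves the first inequality.

The conditional variance is $\mathrm{Var}_{P_0}(\Delta)$. By (12), the conditional second moment is at most $CV\,D(p,P_0)$. Now (13) gives the second inequality. ∎

### B.2 Proof of Theorem 2

**The recursion.** Write $\|a\|_A^2=a'Aa$ and $\xi_i=m_i'(\alpha_i-\alpha^*)$. The point $\alpha_{i+1}$ is the $\|\cdot\|_{A_i}$-projection of $\alpha_i-\lambda A_i^{-1}m_i$ on $\mathcal A$. Therefore

$$\|\alpha_{i+1}-\alpha^*\|_{A_i}^2\le\|\alpha_i-\alpha^*\|_{A_{i-1}}^2+\xi_i^2-2\lambda\xi_i+\lambda^2m_i'A_i^{-1}m_i. \tag{14}$$

By the determinant formula for a rank one update,

$$m_i'A_i^{-1}m_i=1-\frac{\det A_{i-1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i-1}}.$$

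Since $\|m_i\|\le2M+C\sqrt R$ and $R\le CN$, these terms sum to at most $C(d+R)\log(NM)$. Also $\|\alpha_1-\alpha^*\|_{A_0}^2\le6$.

Sum (14) and take expectations. Lemma 1 applies because $\alpha_i$ is independent of observation $i$. With $\lambda=C_1L$,

$$2\lambda\sum_i\mathbb E\,Q(\alpha_i)-4\lambda\le C+\lambda\sum_i\mathbb E\,Q(\alpha_i)+C\lambda^2(d+R)\log(NM).$$

Thus $N^{-1}\sum_i\mathbb E\,Q(\alpha_i)\le Cr_N$.

**Averaging.** Define

$$\mathcal L(\alpha)=E\Big[\max_{p\in S}\{p'z\gamma-\Omega_\theta(p)\}-P_0'z\gamma+\Omega_\theta(P_0)\Big].$$

The integrand is a maximum of linear functions of $\alpha$, so $\mathcal L$ is convex. With $p=P_\alpha$ and $p_t=p+t(P_0-p)$, equation (5) shows that the integrand equals

$$\int_0^1(p_t-p)'\big(\delta_\theta(p_t)-\delta_\theta(p)\big)\,\frac{dt}t.$$

Also $\int_0^1D(p_t,p)\,dt/t=\mathrm{KL}(P_0\|p)$. So (4) gives

$$\tfrac12E\,\mathrm{KL}(P_0\|P_\alpha)\le\mathcal L(\alpha)\le C\,Q(\alpha).$$

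Jensen's inequality for $\mathcal L$ proves the risk bound.

**Finite precision.** Suppose each $m_i$ is computed within $\eta$, and each $\alpha_{i+1}$ is a point of $\mathcal A$ within $\eta$ of the solution of (6) for the computed moments. We have $\operatorname{diam}\mathcal A\le3M$ and $\|A_i\|\le CN^2M^2$. If $\eta=(CNM)^{-4}$, then $\xi_i$ changes by at most $1/N$ and (14) gains a term of at most $1/N$. The argument above is unchanged apart from constants.

The quadratic in (6) has a polynomially bounded condition number. Projected gradient descent therefore reaches this accuracy in polynomial time.

By Theorem 1(i) and (iv), it remains to compute $P=P_\alpha$ to inverse polynomial accuracy in $\ell_1$. Start from the uniform vector and iterate

$$p^{k+1}\propto p^k\exp\{-s(\log p^k+\tilde\psi^k-z\gamma)\},$$

where $s\in(0,1)$ and $\|\tilde\psi^k-\psi_\theta(p^k)\|_\infty\le s$. By induction, $\operatorname{osc}(\log p^k)\le CM^2$. Hoeffding's lemma, (4) and (5) give

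$$\mathrm{KL}(P\|p^{k+1})\le(1-s/2)\,\mathrm{KL}(P\|p^k)+Cs^2M^4.$$

Hence $\mathrm{KL}(P\|p^k)\le e^{-sk/2}\log J+CsM^4$. An inverse polynomial $s$ and polynomially many steps suffice. All the polynomials involved have absolute degrees. ∎

### B.3 Proof of Theorem 3

**Lemma 4.** *There is a set of at most $\exp\{C(\log N)^{K+1}\}$ distributions in $\mathcal F$ with the following property. For every $F\in\mathcal F$, some member $F'$ satisfies $\|\log\sigma_F(x,v)-\log\sigma_{F'}(x,v)\|_\infty\le1/N$ for all $J$, $v$ and admissible $x$.*

*Proof.* Let $\bar u_{k,a}(F)=\int_{\mathcal B_k}((\beta-\beta^k)/\rho)^adF$, including $a=0$. As in Lemma 3, the ratio $g_j(x,\beta,v)/g_j(x,\beta^k,v)$ is holomorphic on $\|\beta-\beta^k\|_\infty\le\rho$. It is bounded there by $e^{1/2}/\cos(1/4)<2$. Also $g_j(x,\beta^k,v)\le\sigma_{F,j}/\kappa$ for every $F$. Taylor expansion gives

$$|\log\sigma_{F,j}-\log\sigma_{F',j}|\le(2/\kappa)\,\|\bar u(F)-\bar u(F')\|_1.$$

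Since $|\bar u_{k,a}|\le4^{-|a|}$, it suffices to match $C(\log N)^K$ coordinates within $1/(CN^2)$ each. Choose one distribution from each nonempty cell of the resulting partition. ∎

**Part (i).** Let $\hat e=\|z\hat\gamma-\delta_{\hat\theta}(P_0)\|_{P_0}$. By (5), (12), (13) and Theorem 2,

$$\mathbb E\,\hat e^2\le CL\,r_N. \tag{15}$$

Since $\|z\gamma_0-\delta_{\theta^*}(P_0)\|_{P_0}\le1/N$,

$$\|z(\hat\gamma-\gamma_0)-\Psi(P_0)(\hat\theta-\theta^*)\|_{P_0}\le\hat e+1/N.$$

Let $zb^r$ be the orthogonal projection of $\psi^r(P_0)$ on $\{zb:b\in\mathbb R^d\}$, and let $\mathcal V$ be the span of $b^1,\dots,b^R$. Projecting the last display proves (i).

**Part (ii): direction.** Assumption 2.2 implies $\gamma_0\ne0$. Write $\hat\gamma=c\gamma_0+b$ with $b$ orthogonal to $\gamma_0$. Since $P_0$ is a function of $(x,z\gamma_0)$, conditional expectation given $(x,z\gamma_0)$ is an orthogonal projection for $\|\cdot\|_{P_0}$. Assumption 2.1 therefore gives $\|b\|^2\le\chi\hat e^2$. By Assumption 2.3, the vector $v=\delta_{\hat\theta}(P_0)-cz\gamma_0$ satisfies $\|v\|_{P_0}\le2\chi\hat e$.

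**Part (ii): scale.** Let $\tilde z$ be an independent copy of $z$ given $x$, with choice probabilities $\tilde P_0$. Put

$$\bar P=E[P_0\mid x],\qquad\bar D=E\,D(P_0,\tilde P_0),\qquad I=E(P_0-\tilde P_0)'(z-\tilde z)\gamma_0.$$

By (3), Jensen's inequality and Assumption 2.2, $\bar D\ge1/\chi$. Applying (4) to $\delta_{F_0}$ gives $0<I\le C\bar D$. Applying it to $\delta_{\hat\theta}$, and then using the Cauchy–Schwarz inequality, gives

$$\tfrac12\bar D\le cI+2E(P_0-\bar P)'v\le cI+2\Big(E\sum_j\bar P_j^2/P_{0j}\Big)^{1/2}\|v\|_{P_0}.$$

Since $|\log(JP_{0j})|\le2B+2U_{\gamma_0}$, the expectation in parentheses is at most $e^{4B}E\,e^{4U_{\gamma_0}}\le C\chi$. So on the event $\hat e\le\chi^{-5/2}/C$ we have $cI\ge\bar D/4$. On that event $c\ge1/C_2$, which defines $C_2$. By (15), the event fails with probability at most $C\chi^5Lr_N$.

On the event, take $t$ within $1/(NM)$ of $1/c$. Then $\|\gamma_t-\gamma_0\|\le C_2\|b\|+1/N$. Write $P^t=P(\cdot\,;\gamma_t,F_0)$. Joint convexity of KL and Hoeffding's lemma give

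$$E\,\mathrm{KL}(P_0\|P^t)\le\tfrac12E\max_j\big(z_j'(\gamma_t-\gamma_0)\big)^2\le C\chi^2\hat e^2+\chi/N^2. \tag{16}$$

**Part (ii): second stage.** Condition on the first sample. We use the argument of Barron and Cover (1991). Let $\mathcal N$ consist of the functions $P(\cdot\,;\gamma_t,F')$, for all candidates $t$ and all $F'$ from Lemma 4. Let $\mathrm{LR}(P)$ be the second sample's log likelihood ratio of $P$ to $P_0$. For fixed $P$,

$$\mathbb E\,e^{\mathrm{LR}(P)/2}=(1-h^2(P))^N\le e^{-Nh^2(P)}.$$

Sum over $\mathcal N$ and apply Jensen's inequality. Any data-dependent $P'\in\mathcal N$ then satisfies

$$N\,\mathbb E\,h^2(P')\le\log|\mathcal N|-\tfrac12\mathbb E\,\mathrm{LR}(P').$$

Choose $P'$ with log probabilities within $1/N$ of those of $(\tilde\gamma,\tilde F)$. This changes $h^2$ by at most $1/N$. Rounding $F_0$ to the grid changes log probabilities by at most $2B/N$, so $\mathrm{LR}(P')\ge\mathrm{LR}(P^t)-2-2B$. Hence the conditional risk is at most

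$$\tfrac12E\,\mathrm{KL}(P_0\|P^t)+C\{\log(NM)+(\log N)^{K+1}\}/N.$$

Combine this with (15) and (16), and use $h^2\le1$ off the event. This proves the bound.

The second stage solves $O(NM)$ concave problems on a simplex of dimension $O(N^K)$. Their partial derivatives are bounded by $N/\kappa$, so it runs in polynomial time. ∎

## C Proofs of the Hardness Results

### C.1 Proof of Theorem 4

Take a 3-SAT formula and pad it to $n^K$ variables, with $n$ large. We use an algorithm satisfying (7) to decide it in time $\exp\{O(n\log n)\}$. For $K\ge2$ this contradicts the hypothesis.

**Step 1: storing an assignment in a distribution.** Index the variables by $k\in\mathcal K=\{n+1,\dots,2n\}^K$. For $k\in\{0,\dots,4n\}^K$ put $x^k=k/(4Kn)$, so that $\|x^k\|_1\le1$. Define

$$\mathcal M_F(x)=\int e^{x'\beta}dF,\qquad A_k(F)=\log\mathcal M_F(2x^k)-2\log\mathcal M_F(x^k).$$

For $k\in\mathcal K$ we have $0\le A_k(F)\le2$. Let $F^\circ$ be uniform on $\{l/(4n):l\in\{0,\dots,4n\}^K\}$, and let $A_k^\circ=A_k(F^\circ)$.

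The linear map from weights on this support to the values $\mathcal M(x^k)$, $k\in\{0,\dots,4n\}^K$, is the $K$-th tensor power of a Vandermonde matrix. Its nodes $\exp\{l/(16Kn^2)\}$ lie in $[1,2]$ and are at least $1/(16Kn^2)$ apart. The rows of the inverse Vandermonde matrix are the coefficients of the Lagrange polynomials. So the inverse of the tensor power has $\ell_\infty$ operator norm at most $(48Kn^2)^{4nK}$.

Let $\eta=n^{-C_3n}$ for a sufficiently large integer $C_3$. Given $s\in\{-1,1\}^{\mathcal K}$, multiply $\mathcal M_{F^\circ}(x^{2k})$ by $e^{\eta s_k}$ for each $k\in\mathcal K$. Keep all other values, including $\mathcal M(0)=1$. The weights move by less than $(4n+1)^{-K}$, so they define a distribution $F_s$. Since $\mathcal K$ and $2\mathcal K$ are disjoint,

$$A_k(F_s)=A_k^\circ+\eta s_k. \tag{17}$$

**Step 2: menus that link $\gamma$ to $F$.** Let $\varepsilon=\eta^4$ and $J=1+1/\varepsilon$. In every menu, goods $2,\dots,J$ have zero characteristics. If good 1 has characteristics $x$ and mean utility $v$, its choice probability is $\varepsilon q$, where

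$$q=q_F(x,v)=\int\frac{e^{x'\beta+v}}{1+\varepsilon e^{x'\beta+v}}\,dF.$$

Uniformly over $F\in\mathcal F$, $\|x\|_1\le1$ and $|v|\le3$, we have $q=e^v\mathcal M_F(x)-\varepsilon e^{2v}\mathcal M_F(2x)+O(\varepsilon^2)$. Solving for $v$,

$$v=\log q-\log\mathcal M_F(x)+\varepsilon q\,\frac{\mathcal M_F(2x)}{\mathcal M_F(x)^2}+O(\varepsilon^2). \tag{18}$$

For each $k\in\mathcal K$ create three menus. Their characteristics and target values of $q$ are $(x^k,1)$, $(x^k,2)$ and $(2x^k,1)$. Their mean utilities $v_{k1},v_{k2},v_{k3}$ are each three times a separate coordinate of $\gamma$. Define the affine functions of $\gamma$

$$X_k=2v_{k1}-v_{k3},\qquad Y_k=(v_{k2}-v_{k1}-\log2)/\varepsilon,$$

$$S_k=(X_k-A_k^\circ)/\eta,\qquad T_k=e^{-A_k^\circ}Y_k-\cosh\eta-S_k\sinh\eta.$$

Suppose $(\gamma,F)$ meets these targets within $\varepsilon^2$. By (18), $X_k=A_k(F)+O(\varepsilon)$ and $Y_k=e^{A_k(F)}+O(\varepsilon)$. Therefore

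$$T_k=f(S_k)+O(\varepsilon),\qquad f(s)=e^{\eta s}-\cosh\eta-s\sinh\eta. \tag{19}$$

We have $f(\pm1)=0$, $f''(s)=\eta^2e^{\eta s}$, and $|\eta S_k|\le11$. The remainder formula for linear interpolation gives

$$|f(S_k)|\ge\eta^2|S_k^2-1|/C. \tag{20}$$

**Step 3: menus that impose the formula.** For each $k$, impose $|T_k|\le\eta^3$. For each clause, impose $|\sum\pm S_k-1|\le5/2$. Here the sum runs over the three literals, with a minus sign for a negated variable. When the $S_k$ equal $\pm1$, the left side is at most 2 for a satisfied clause and is 4 for a violated one.

Each constraint has the form $|b'\gamma-b_0|\le b_1$, with $\|b\|_1,|b_0|,b_1=O(1/\varepsilon)$. For each, add a new coordinate $\gamma^+\in[-1,1]$ and a menu with $x=0$, mean utility $\varepsilon^2(b'\gamma-b_1\gamma^+)$, and target $q_F(0,\varepsilon^2b_0)$. This target does not depend on $F$.

We may perturb $b$ in $\ell_1$ and $b_0$ by at most $\varepsilon$, so that all characteristics and targets are rationals with $O(n\log n)$ digits. This affects only the $O(\varepsilon)$ terms below.

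There are $d=O(n^{3K})$ menus and equally many coordinates, and $\|z_j\|_1\le3$. Generate data by drawing a menu uniformly. Choose good 1 with probability $\varepsilon$ times the target, and otherwise choose uniformly among the other goods. This requires no knowledge of a satisfying assignment.

**Step 4: a satisfiable formula gives a correctly specified model.** Let $s$ satisfy the formula, and take $F_0=F_s$. Since $q_{F_0}(x,-3)<1$ and $q_{F_0}(x,3)>2$, there are utilities in $[-3,3]$ that meet the targets of Step 2 exactly.

By (17)–(19), $S_k=s_k+O(\eta^3)$ and $T_k=O(\eta^4)$. So all constraints hold. The added coordinates can then be chosen in $[-1,1]$ to meet the remaining targets exactly. The data therefore satisfy Assumption 1.

**Step 5: a good fit reveals an assignment.** Suppose $(\tilde\gamma,F)\in\Gamma\times\mathcal F$ meets every target within $\varepsilon^3$. The derivative of $q_F(0,v)$ is bounded away from zero on $[-3,3]$. So every constraint of Step 3 holds up to $O(\varepsilon)$. By (19) and (20), $|S_k^2-1|=O(\eta)$. The signs of the $S_k$ therefore satisfy every clause, and they can be read from $\tilde\gamma$ alone.

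Finally, choose $N=\exp\{O(n\log n)\}$ so that the right side of (7) is at most $\varepsilon^8/(8d)$. Suppose the formula is satisfiable. By Markov's inequality, with probability at least $3/4$ some $F$ gives mean squared error at most $\varepsilon^8/d$ at $\tilde\gamma$. Every choice probability is then correct within $\varepsilon^4$, so every target is met within $\varepsilon^3$.

Run the algorithm for its allotted time, and accept if the signs of the $S_k$ satisfy the formula. This never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $3/4$. The total time is $\exp\{O(n\log n)\}$. ∎

### C.2 Proof of Corollary 1

Combine Lemma 4 with a lattice in $\Gamma$ of mesh $1/(6N)$. This gives a uniform $2/N$-net for the model's log probabilities, of log cardinality at most $Cd(\log N)^{K+1}$.

For one observation, the least squares criterion and the log likelihood ratio are both bounded by $C$. By Hoeffding's inequality, the expected uniform difference between the sample and population criteria, each measured relative to the truth, is at most $C\sqrt d\,N^{-1/3}$. Rounding $F_0$ to the grid costs $O(1/N)$.

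An $N^{-a}$-optimizer thus has expected excess population criterion at most $N^{-a}+C\sqrt d\,N^{-1/3}$. That excess is $E\|P-P_0\|^2/J$ for least squares and $E\,\mathrm{KL}(P_0\|P)$ for the likelihood. Both are at least $J^{-2}E\|P-P_0\|_1^2$. Hence (7) would hold with exponent $\min(a,1/3)$, contradicting Theorem 4. ∎

## References

[1] Agarwal, A., S. Kakade, N. Karampatziakis, L. Song and G. Valiant (2014), "Least Squares Revisited: Scalable Approaches for Multi-class Prediction", *International Conference on Machine Learning*.

[2] Bachmayr, M., G. Dusson, C. Ortner and J. Thomas (2024), "Polynomial Approximation of Symmetric Functions", *Mathematics of Computation*, 93.

[3] Barron, A. and T. Cover (1991), "Minimum Complexity Density Estimation", *IEEE Transactions on Information Theory*, 37, 1034–1054.

[4] Berry, S. (1994), "Estimating Discrete-Choice Models of Product Differentiation", *RAND Journal of Economics*, 25, 242–262.

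[5] Berry, S., J. Levinsohn and A. Pakes (1995), "Automobile Prices in Market Equilibrium", *Econometrica*, 63, 841–890.

[6] Cohen, A., R. DeVore and C. Schwab (2011), "Analytic Regularity and Polynomial Approximation of Parametric and Stochastic Elliptic PDEs", *Analysis and Applications*, 9, 11–47.

[7] Compiani, G. (2022), "Market Counterfactuals and the Specification of Multiproduct Demand: A Nonparametric Approach", *Quantitative Economics*, 13, 545–591.

[8] Fosgerau, M., J. Monardo and A. de Palma (2024), "The Inverse Product Differentiation Logit Model", *American Economic Journal: Microeconomics*, 16, 329–370.

[9] Fox, J.T., K. Kim, S. Ryan and P. Bajari (2011), "A Simple Estimator for the Distribution of Random Coefficients", *Quantitative Economics*, 2, 381–418.

[10] Fox, J.T., K. Kim and C. Yang (2016), "A Simple Nonparametric Approach to Estimating the Distribution of Random Coefficients in Structural Models", *Journal of Econometrics*, 195, 236–254.

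[11] Hazan, E., A. Agarwal and S. Kale (2007), "Logarithmic Regret Algorithms for Online Convex Optimization", *Machine Learning*, 69, 169–192.

[12] Hofbauer, J. and W. Sandholm (2002), "On the Global Convergence of Stochastic Fictitious Play", *Econometrica*, 70, 2265–2294.

[13] Ichimura, H. (1993), "Semiparametric Least Squares (SLS) and Weighted SLS Estimation of Single-Index Models", *Journal of Econometrics*, 58, 71–120.

[14] Impagliazzo, R. and R. Paturi (2001), "On the Complexity of k-SAT", *Journal of Computer and System Sciences*, 62, 367–375.

[15] Kakade, S., A. Kalai, V. Kanade and O. Shamir (2011), "Efficient Learning of Generalized Linear and Single Index Models with Isotonic Regression", *Advances in Neural Information Processing Systems*, 24.

[16] Kalai, A. and R. Sastry (2009), "The Isotron Algorithm: High-Dimensional Isotonic Regression", *Conference on Learning Theory*.

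[17] Li, M., P. Zhang and X. Bing (2026), "Nonparametric Maximum Likelihood Estimation for Mixtures of Logistic Regressions", arXiv:2611.14445.

[18] Monardo, J. (2026), "Scalable Nonparametric Demand Estimation in Differentiated Product Markets", arXiv:2610.08467.

[19] Pitt, L. and L. Valiant (1988), "Computational Limitations on Learning from Examples", *Journal of the ACM*, 35, 965–984.

[20] Salanié, B. and F. Wolak (2022), "Fast, Detail-Free, and Approximately Correct: Estimating Mixed Demand Systems", working paper.
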